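# Cokernels of all corners of a Haar random matrix: a threshold at length three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lvov showed that the cokernels of the corners of a Haar random matrix form a Markov chain along any increasing lattice path. Over $\mathbb Z_p$, the transition probabilities are rational in $p$. We determine how much of this survives for the whole two-dimensional array of corners, over complete discrete valuation rings with finite residue field and their quotients. Over $\mathbb Z_p$ the results are as follows. Modulo $p^2$, the array has no growth rule of finite range, but its finite-dimensional probabilities are polynomials in $1/p$. Modulo $p^3$ they need not be rational: an explicit $64\times 64$ pattern can occur if and only if $p\not\equiv 2 \pmod 3$. Modulo $p^6$, patterns detect the representability of any finite matroid over $\mathbb F_p$.

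## 1 Introduction

Throughout, $R$ is a complete discrete valuation ring with residue field $k=\mathbb F_q$, or a nonzero quotient of one. Its maximal ideal is $(t)$ and its length is $\ell\le\infty$. Let $M$ be an $\mathbb N\times\mathbb N$ matrix with independent Haar entries in $R$. Write $M_{i,j}$ for its top-left $i\times j$ corner, and put
$$X_{i,j}=\operatorname{coker}(M_{i,j}:R^j\to R^i).$$

**Corners over a finite field.** When $R=k$, the array is described by the ranks $r_{i,j}$, and it grows by a local rule. If $r_{i-1,j}=r_{i,j-1}=r_{i-1,j-1}$, then $r_{i,j}$ exceeds this value by one with probability $1-1/q$, and otherwise equals it. In all other cases $r_{i,j}=r_{i-1,j}+r_{i,j-1}-r_{i-1,j-1}$.

**Corners over local rings.** Lvov proves that adding a Haar row or column induces a transition operator on cokernels, over any profinite local ring [L2, §6]. In this sense he calls $(X_{i,j})$ a "two-dimensional" Markov chain. His operators give the joint law along any one increasing path. Over $\mathbb Z_p$, their transition probabilities come from Hall–Littlewood polynomials [VP, Theorem 1.3] and are rational in $p$.

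**Main results: the law of the whole array.** Two improvements suggest themselves.

- The whole array might grow by a local rule, as it does over a field.
- Failing that, its law might still be given by formulas rational in $q$.

We show that the first fails from length two onwards, and that the second holds exactly up to length two.

*Definition.* The module $X_{i,j}/t^dX_{i,j}$, abbreviated $X_{i,j}/t^d$, is described by a partition with parts at most $d$, its *type*. A *pattern* $\Pi$ of size $n$ and depth $d$ is a set of $n\times n$ arrays of such partitions. For $\ell\ge d$, let $\mathbb P_R(\Pi)$ be the probability that the array of types of $(X_{i,j}/t^d)_{i,j\le n}$ belongs to $\Pi$.

**Theorem 1.** *In each part, $R$ ranges over the rings above whose length is at least the stated depth.*

- **(A)** *For every pattern $\Pi$ of depth $2$, $\mathbb P_R(\Pi)$ is a polynomial in $1/q$ that depends only on $\Pi$.*
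- **(B)** *There is a pattern $\Pi$ of depth $3$ and size $64$ such that $\mathbb P_R(\Pi)>0$ if and only if $q\not\equiv2\pmod 3$.*
- **(C)** *For every finite matroid, there is a pattern $\Pi$ of depth $6$ such that $\mathbb P_R(\Pi)>0$ if and only if the matroid is representable over $\mathbb F_q$.*

The probability in (B) vanishes for infinitely many primes and is positive for infinitely many others, so it is not rational in $q$. Hence no procedure can generate the modules $X_{i,j}/t^3$ one at a time with conditional probabilities rational in $q$, however much of the past it consults.

**Theorem 2.** *Let $\ell\ge2$ and $n\ge3$, and consider the $X_{i,j}$ with $i,j\le n$. There are two events of positive probability, determined by these modules other than $X_{n,n}$, such that:*

- *each $X_{i,j}$ other than $X_{1,1}$ and $X_{n,n}$ has a single isomorphism type on their union;*
- *$X_{n,n}/t^2\cong R/t^2$ on the first event, and $X_{n,n}/t^2\cong k$ on the second.*

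So the conditional law of $X_{n,n}$ can depend on a site arbitrarily far away.

### 1.1 Approach

Triangular row and column operations bring $M$ to the form $w+tN$, with $w$ a partial permutation matrix. Modulo $t^2$, the corners measure ranks of submatrices of $N$. These ranks can be counted using representations of a quiver of type $A$.

Modulo $t^3$, a Schur complement also contains a quadratic term. One corner can then measure the rank of a product $PQ$ of two blocks of $N$, while other corners constrain $P$ and $Q$ separately. We make $P$ and $Q$ describe the two halves of a linear system drawn on a sphere. The Möbius–Kantor configuration can be drawn in this way.

### 1.2 Outline

Section 2 gives the normal form. Section 3 proves Theorem 2, and Section 4 proves Theorem 1(A). Section 5 turns planar linear systems into patterns. Section 6 deduces (B) and (C), and Section 7 contains further comments.

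### 1.3 Previous work

Laws along one-parameter families of corners are studied in [VP, L1, L2], and for matrices with symmetry in [SVP]. Bufetov and Matveev [BM] construct a two-dimensional field of partitions that samples Hall–Littlewood processes by local rules. Our theorems show that matrix corners behave differently.

The closest work on the full array that we know is by Onn, Prasad and Vaserstein [OPV]. They use it as an invariant of double cosets of the triangular group in $GL_n(R)$, and show that the *number* of double cosets depends on the residue field already at length two. Theorem 1 concerns the measures of the fibres of this invariant, for which the threshold turns out to be three.

Non-polynomial rank counts for matrices with prescribed zeros go back to Stembridge [St], and Belkale and Brosnan [BB] relate such counts to matroids. Our task is to impose comparable conditions using only corners, at bounded depth.

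The arithmetic of the Möbius–Kantor configuration is classical [Mac]. Our networks are a variant of vector-relation configurations [AGPR]. The use of interval ranks and non-crossing partitions comes from positroid theory [ARW]. Section 4 uses the viewpoint of Miller's fringe presentations [Mi].

## 2 A normal form for the corners

If $L$ is lower triangular and $U$ is upper triangular, both invertible, then $M$ and $LMU$ have the same corner cokernels. Over a field, each orbit of this action contains exactly one partial permutation matrix.

**Lemma 3.** *Let $w$ be an $n\times n$ partial permutation matrix, and let $1\le s\le\ell$ be an integer. If an $n\times n$ matrix $M$ has the same corner cokernels as $w$ modulo $t^s$, then $LMU\equiv w\pmod{t^s}$ for some such $L,U$.*

*Proof.* Triangular matrices lift, so we may assume $t^s=0$. Suppose the first $i-1$ rows agree with $w$. Use them to clear the entries of row $i$ below their $1$'s. Then
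$$\operatorname{coker}M_{i,j}\cong\operatorname{coker}w_{i-1,j}\oplus R/(m_{i1},\dots,m_{ij}).$$
Compare this with $w$. If row $i$ of $w$ is zero, so is row $i$ of $M$. Otherwise the first nonzero entry of row $i$ is a unit, in the position of the $1$. Its column vanishes above it. Column operations therefore make row $i$ agree with $w$ without changing earlier rows. ∎

Call a row or column of a corner *active* if it contains no $1$ of $w$ inside that corner. Write $N[I,J]$ for the submatrix with rows $I$ and columns $J$.

Let $M=w+\epsilon N$ with $\epsilon\in(t)$. Consider a corner with active rows $I$ and active columns $J$. Its inactive block is invertible, so its cokernel is that of the Schur complement. Modulo $\epsilon^2$, this complement is
$$\epsilon N[I,J].\tag{2.1}$$
Suppose that $w$ is a permutation matrix, and label rows and columns by one set so that $w$ becomes the identity. Let $D$ be the set of inactive labels in the corner. Modulo $\epsilon^3$, the complement is
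$$\epsilon N[I,J]-\epsilon^2N[I,D]\,N[D,J].\tag{2.2}$$

## 3 No growth rule of finite range

**Proof of Theorem 2.** Let $w$ have its $1$'s at $(2,n)$, $(n,2)$, and $(i,i)$ for $2<i<n$. In terms of matrix units, put
$$N_0=E_{12}+E_{21},\qquad N_1=E_{11}+E_{22}.$$
Let $\mathcal E_a$ be the event that $M_{n,n}$ and $w+tN_a$ have the same cokernels modulo $t^2$ at every corner except possibly $(n,n)$. Both events have positive probability.

On either event, the partial permutation matrix attached to $M_{n,n} \bmod t$ agrees with $w$ away from $(n,n)$, since its entries are the mixed second differences of the ranks. Row $n$ already contains a $1$, so that matrix equals $w$.

At both $(1,1)$ and $(n,n)$, only row $1$ and column $1$ are active. By (2.1),
$$X_{n,n}/t^2\cong X_{1,1}/t^2 .$$
This module is $R/t^2$ on $\mathcal E_0$ and $k$ on $\mathcal E_1$.

Consider any other corner; by symmetry, let $i\le j$. Its active rows lie in $\{1,2\}$, and columns $1,2$ are both active. The active submatrices of $N_0$ and $N_1$ thus have full row rank. So on both events all invariant factors of $M_{i,j}$ are $1$ or $t$, with the same multiplicities. This determines $X_{i,j}$ over $R$. ∎

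## 4 Polynomiality at depth two

We use the following theorem of Ringel [Ri]. The isomorphism classes of representations of the quiver $1\to2\to\cdots\to n$ are indexed independently of the field. The number $h^B_{I,K}$ of subrepresentations of $B$ isomorphic to $K$, with quotient isomorphic to $I$, is a polynomial in $q$.

Each $|\operatorname{Aut}B|$ is also a polynomial, being a power of $q$ times a product of orders of general linear groups.

Order the grid $\{1,\dots,n\}^2$ by $(i,j)\preceq(i',j')$ if $i\ge i'$ and $j\le j'$. A *grid representation* $H$ is a functor from this poset to finite-dimensional $k$-spaces. Put
$$\operatorname{top}(H)_z=H_z\Big/\sum_{y\prec z}\operatorname{im}(H_y\to H_z),\qquad \operatorname{soc}(H)_z=\bigcap_{y\succ z}\ker(H_z\to H_y).$$

**Lemma 4.** *Fix the dimension vectors of $H$, $\operatorname{top}H$ and $\operatorname{soc}H$. The sum of $1/|\operatorname{Aut}H|$ over the corresponding isomorphism classes is rational in $q$.*

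*Proof.* View $H$ as a sequence of representations $H^i$ of the linear quiver, one for each row, with maps $\phi_i:H^{i+1}\to H^i$. Put $H^0=H^{n+1}=0$. The top of $H$ in row $i$ is the top of $\operatorname{coker}\phi_i$. Its socle in row $i+1$ is the socle of $\ker\phi_i$.

Fix the classes of all $H^i$, $\ker\phi_i$ and $\operatorname{coker}\phi_i$. There are finitely many choices, independently of $q$. Each choice contributes $\prod_i|\operatorname{Aut}H^i|^{-1}$ times the number of tuples $(\phi_i)$, and the $\phi_i$ are chosen independently. The number of maps $B\to B'$ with kernel of class $K$ and cokernel of class $K'$ is
$$\sum_I h^B_{I,K}\,|\operatorname{Aut}I|\,h^{B'}_{K',I},$$
which is a polynomial. ∎

**Proof of Theorem 1(A).** We may assume that $t^2=0$ and that $M$ is $n\times n$. The conditional law of the array, given $M\bmod t$, depends only on the triangular orbit of $M \bmod t$.

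The orbit of a partial permutation matrix $w$ has size $q^a(q-1)^b$, with $a,b$ independent of $q$. Indeed, the equations $Lw=wU$ describing its stabilizer only identify entries or set them to zero. We may therefore condition on $M=w+tN$, with $N$ uniform over $k$.

Let $I_z$ and $J_z$ be the active rows and columns at $z$. By (2.1), the type of $X_z$ is determined by the rank of $N[I_z,J_z]$.

Put $F_z=k^{J_z}$ and $E_z=k^{I_z}$, with coordinate inclusions and projections respectively. Each column is active on a principal up-set of the grid, or nowhere. Each row is active on a principal down-set, or nowhere. Thus $F$ is projective and $E$ is injective.

The map $N\mapsto(N[I_z,J_z])_z$ is a linear surjection onto $\operatorname{Hom}(F,E)$. This space has one coordinate for each row and column that are active together somewhere, so its dimension is independent of $q$.

The number of maps $F\to E$ whose image has a given dimension vector is
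$$\sum_H\frac{|\operatorname{Sur}(F,H)|\,|\operatorname{Inj}(H,E)|}{|\operatorname{Aut}H|},\tag{4.1}$$
summed over the classes $H$ with that dimension vector.

Suppose $F$ has $m_z$ summands generated at $z$. A map $F\to H$ is a family of linear maps $k^{m_z}\to H_z$. It is surjective exactly when each of these maps onto $\operatorname{top}(H)_z$. So $|\operatorname{Sur}(F,H)|$ is a polynomial determined by the dimensions of $H$ and its top. Dually, $|\operatorname{Inj}(H,E)|$ is a polynomial determined by the dimensions of $H$ and its socle. By Lemma 4, the sum (4.1) is rational in $q$.

Hence $q^{2n^2}\mathbb P_R(\Pi)$ is given by an element of $\mathbb Q(q)$. It takes integer values at all prime powers, so it is a polynomial. Its degree is at most $2n^2$, because $\mathbb P_R(\Pi)\le1$. ∎

## 5 Planar networks and patterns

Fix $s\ge1$, assume $\ell\ge3s$, and put $A=R/t^s$.

*Definition.* A *network* is a finite planar bipartite graph, with black and white vertices and no isolated vertices, together with the following data.

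- Some pairwise non-adjacent edges are *doubled*. Each end of a doubled edge $e$ has degree three. At that end, the other two edges are labelled $f$ and $g$.
- The remaining vertices are *ordinary*. At an ordinary vertex, each incident edge has an *exponent* $0\le m<s$, and at least one exponent is $0$.

Let $C$ be the set of edges, with each doubled edge $e$ replaced by two elements $e^-,e^+$. Let $C_\beta\subset C$ be the set of elements at the vertex $\beta$.

*Definition.* A *weighting* assigns to each vertex $\beta$ a matrix $P_\beta$ over $A$, with columns indexed by $C_\beta$. At an ordinary vertex, $P_\beta$ is a single row, whose entries are units times the prescribed powers $t^m$. At an end of a doubled edge,
$$P_\beta=\begin{pmatrix}\bullet&\bullet&*&*\\0&0&\bullet&\bullet\end{pmatrix},\tag{5.1}$$
where each $\bullet$ is a unit and each $*$ is arbitrary. The columns are $(e^-,g,e^+,f)$ at the black end and $(e^+,g,e^-,f)$ at the white end.

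A *solution* is a vector $x\in A^C$ whose restriction to $C_\beta$ lies in the kernel of $P_\beta$ for black $\beta$, and in the row space of $P_\beta$ for white $\beta$.

Let $V$ and $W$ be the sets of rows of the black and white matrices respectively.

**Theorem 5.** *For every network and integer $h\ge0$, there is a pattern $\Pi$ of depth $3s$ and size $|V|+|C|+|W|$, independent of $R$, such that $\mathbb P_R(\Pi)>0$ if and only if some weighting over $A$ has a solution module of length $h$.*

We first order the edges. The following fact is known; see [FOP].

**Lemma 6.** *The edges can be ordered so that there are no $e_1<e_2<e_3<e_4$ with $e_1,e_3$ at one vertex and $e_2,e_4$ at another vertex of the same colour.*

*Proof.* We may treat connected components one after another. Around each white vertex, join the black ends of consecutive edges by arcs running alongside those edges. These arcs cross nothing, and they connect all the black vertices. Choose a spanning tree among them.

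The boundary of a thin neighbourhood of this tree is a simple closed curve. It meets each edge once, and it separates the black vertices from the white ones. Order the edges along the curve. The Jordan curve theorem gives the claim. ∎

Fix such an order, and refine it to two orders on $C$. The *row order* puts $e^+$ just before $e^-$, and the *column order* puts $e^-$ just before $e^+$. From now on, $I$ denotes an initial segment of $C$ in the row order, and $J$ an initial segment in the column order.

Call a $V\times C$ matrix *standard* if it equals $\bigoplus_{\beta\text{ black}}P_\beta$ for some weighting. Call a position *void* if it lies outside these blocks or is one of the displayed zeros in (5.1). For $S\subset C$, let $V_S$ be the set of rows whose positions in the columns $S$ are all void.

Consider two conditions on a matrix $P\in A^{V\times C}$.

- **(P1)** Whenever $I\subset J$, the columns in $J\setminus I$ span a module of the same length as they do in a standard matrix.
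- **(P2)** $P[V_S,S]=0$ whenever $S$ has the form $J$ or $C\setminus I$.

The length in (P1) depends neither on the weighting nor on $R$. In a block (5.1), the only set of columns whose span has undetermined length is $\{e^+,f\}$. But if $J\setminus I$ contains $e^+$, it also contains $e^-$.

**Lemma 7.** *If $P$ satisfies (P1) and (P2), then $GP$ is standard for some $G\in GL_V(A)$.*

**Deduction of Theorem 5 from Lemma 7.** Put $\epsilon=t^s$. We may assume $\epsilon^3=0$. A pattern then has positive probability exactly when some matrix realizes it.

Label rows and columns by $\Omega=V\sqcup C\sqcup W$. List the rows in the order $V,C,W$ and the columns in the order $W,C,V$. Within these sets, use the following orders.

- On $C$, use the two orders above.
- The sets $V_J$ are nested. Choose the row order on $V$ so that they are initial segments.
- The sets $V_{C\setminus I}$ are nested. Choose the column order on $V$ so that they are final segments.
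- Choose the orders on $W$ symmetrically. The symmetry transposes the matrix, exchanges the colours, and exchanges $e^+$ with $e^-$.

The identity matrix of $\Omega$ is now a permutation matrix $w$. We name each corner by its sets of rows and columns. The pattern consists of four groups of requirements.

1. All corner cokernels agree with those of $w$ modulo $\epsilon$. By Lemma 3, we may then assume $M=w+\epsilon N$. Put
$$P=N[V,C]\bmod\epsilon,\qquad Q=N[C,W]\bmod\epsilon.$$

2. The corner $(V,W)$ has cokernel $R^V$. This says that $\epsilon N[V,W]=0$.

3. The matrix $P$ satisfies (P1) and (P2), and $Q^T$ satisfies their symmetric versions. By (2.1) and requirement 2, these are conditions on the lengths of cokernels modulo $\epsilon^2$. For $P$, use the following corners.

   | Corner | Active rows | Active columns | Block measured |
   |---|---|---|---|
   | $(V\cup I,\ W\cup J)$, $I\subset J$ | $V$ | $W\cup(J\setminus I)$ | $P[V,J\setminus I]$ |
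   | $(V_J,\ W\cup J)$ | $V_J$ | $W\cup J$ | $P[V_J,J]$ |
   | $(V\cup I,\ \Omega\setminus V_{C\setminus I})$ | $V_{C\setminus I}$ | $W\cup(C\setminus I)$ | $P[V_{C\setminus I},C\setminus I]$ |

   In each case the cokernel has length $2s$ times the number of active rows, minus the length of the image of the block. For $Q^T$, use the symmetric corners.

4. The cokernel of the corner $(V\cup C,\,W\cup C)$ has length $3s|V|-s|W|+h$. By (2.2), its Schur complement is $-\epsilon^2PQ$. So this says that $\ker PQ\subset A^W$ has length $h$.

Suppose a matrix meets these requirements. By Lemma 7, applied to $P$ and to $Q^T$, the map $Q$ is injective and $\ker P\cap\operatorname{im}Q$ is the solution module of a weighting. That module is isomorphic to $\ker PQ$, so it has length $h$.

Conversely, take a weighting whose solution module has length $h$. Let $P$ and $Q^T$ be the direct sums of its black and white matrices. Let $N[V,C]$ and $N[C,W]$ lift $P$ and $Q$, and set the other blocks of $N$ to zero. Then $w+\epsilon N$ meets all four requirements. ∎

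### 5.1 The proof of Lemma 7

Write $\Sigma(S)$ for the span of the columns of $P$ in $S$. All vertices in this proof are black.

**Separating the blocks.** Let $H_\beta\subset C$ consist of all elements from the first edge at $\beta$ to the last, inclusive. By (P2), the rows belonging to $\beta$ vanish outside $H_\beta$. By Lemma 6, any other $C_\gamma$ meeting $H_\beta$ lies entirely between two consecutive edges at $\beta$.

Let $T$ be the set of rows belonging to $\beta$ or to such a $\gamma$. These rows vanish outside $H_\beta$. Condition (P1) for $C$ shows that $P$ is surjective. Hence the projection
$$\Sigma(H_\beta)\to A^T$$
is surjective. By (P1) for $H_\beta$, both sides have the same length, so it is an isomorphism.

The rows of the inner vertices $\gamma$ vanish on $C_\beta$. Therefore $\Sigma(C_\beta)$ projects injectively to the coordinates belonging to $\beta$. The modules $\Sigma(C_\beta)$ sum to $A^V$. Comparing lengths shows that the sum is direct and that each of these projections is an isomorphism.

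Together, these projections define an element of $GL_V(A)$. It keeps the diagonal blocks of $P$ and replaces all other entries by zero. We may therefore assume that $P$ is block diagonal, with surjective blocks, and still satisfies (P1) and (P2).

**The shape of each block.** At an ordinary vertex, (P1) for single edges gives the required valuations.

At an end of a doubled edge, (P1) applies to $\{e^-\}$, $\{g\}$ and $\{e^-,e^+\}$. It also fixes the length spanned by any two of $e^-,f,g$ whose edges are consecutive at this vertex. Indeed, adding everything strictly between the two edges gives a set $J\setminus I$ with $I\subset J$, and the added part is a union of other blocks.

Suppose $f$ is the middle one of the three edges. Then $e^-$ and $g$ lie in sets $J$ and $C\setminus I$, in some order, on which the second row is void. So (P2) gives the two zeros in (5.1). The pairs $\{e^-,e^+\}$, $\{e^-,f\}$ and $\{g,f\}$ are bases of $A^2$, so the four marked entries are units.

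Otherwise $e$ and $g$ are consecutive. The columns $e^-$ and $g$ span length $s$, both separately and together, so they span the same submodule. Take the columns $e^-,e^+$ as a new basis of $A^2$. Column $g$ becomes $(\bullet,0)^T$. Column $f$ forms a basis with $e^-$ or with $g$, so its second entry is a unit. This is again (5.1). ∎

## 6 Two networks; the proof of Theorem 1(B) and (C)

A doubled edge behaves like a crossing in a knot diagram. Write $(u,y)=(x_g,x_f)$ at its white end, and $(u',y')=(x_f,x_g)$ at its black end.

By (5.1), the white condition says that $(x_{e^+},x_{e^-})$ is obtained from $(u,y)$ by an invertible lower triangular matrix. The black condition says that $(u',y')$ is obtained from $(x_{e^+},x_{e^-})$ in the same way. Both matrices can be chosen freely. Eliminating $x_{e^\pm}$ leaves
$$u'=\alpha u,\qquad y'=\alpha'y+\gamma u,\tag{6.1}$$
and all $\alpha,\alpha'\in A^\times$ and $\gamma\in A$ occur. We call $u$ the *upper* strand and $y$ the *lower* strand.

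### 6.1 The Möbius–Kantor network

**Proof of Theorem 1(B).** Take $s=1$. For $i\in\mathbb Z/8$, take black vertices $\beta_i$, white vertices $\omega_i$, and edges
$$e_i=\beta_i\omega_i\ \text{(doubled)},\qquad f_i=\beta_i\omega_{i+1},\qquad g_i=\beta_i\omega_{i+2}.$$
The edges $f_i$ and $g_i$ carry the labels $f$ and $g$ at both ends. The edges $e_i,g_i$ form two octagons, and the $f_i$ join them into a prism, so the graph is planar. Here $|V|=|W|=16$ and $|C|=32$, giving size $64$.

Put $x_i=x_{e_i^+}$. The upper strand through $e_i$ consists of $g_{i-2}$ and $f_i$, which carry nonzero multiples of $x_i$. The lower strand consists of $f_{i-1}$ and $g_i$, which carry nonzero multiples of $x_{i-1}$ and $x_{i+2}$.

By (6.1), after shifting indices, solutions correspond to the $8$-periodic sequences satisfying
$$x_{i+3}=a_ix_i+b_ix_{i+1}.\tag{6.2}$$
All choices of $a_i\in k^\times$ and $b_i\in k$ occur.

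Apply Theorem 5 with $h=3$. The solution space of (6.2) has dimension at most three. Passing to coordinate functionals, dimension three is attainable exactly when some eight vectors $x_i$ spanning $k^3$ satisfy relations of the form (6.2).

Suppose such vectors exist. Then $x_0,x_1,x_2$ form a basis, which we take to be the standard one. Run (6.2) forwards for $x_3,x_4,x_5$ and backwards for $x_7,x_6$. Up to nonzero scalars, we get
$$x_3=(1,a,0),\quad x_4=(0,1,b),\quad x_5=(c,ac,1),\quad x_7=(d,0,1),\quad x_6=(de,1,e)$$
for some $a,b,c,d,e\in k$. The triples $(x_3,x_4,x_6)$, $(x_4,x_5,x_7)$ and $(x_5,x_6,x_0)$ are dependent. With $\zeta=1+abd$, their determinants give
$$b=e\zeta,\qquad d=c\zeta,\qquad ace=1.$$
Hence $\zeta-1=abd=\zeta^2$.

Conversely, suppose that $\zeta\in k$ satisfies $\zeta^2-\zeta+1=0$. Then $\zeta\ne0,1$. Take $a=c=e=1$ and $b=d=\zeta$ above. The eight relations are
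$$x_3=x_0+x_1,\quad x_4=x_1+\zeta x_2,\quad x_5=x_2+x_3,\quad x_6=\zeta x_3+(1-\zeta)x_4,$$
$$x_7=\zeta(x_5-x_4),\quad x_0=\frac{x_6-x_5}{\zeta-1},\quad x_1=x_6-x_7,\quad x_2=x_7-\zeta x_0.$$
Finally, $\zeta^2-\zeta+1$ has a root in $\mathbb F_q$ exactly when $q\not\equiv2\pmod3$. ∎

### 6.2 The network of a matroid

The term $\gamma u$ in (6.1) prevents two strands from crossing freely. When $s=2$, we can remove it by multiplying by $t$.

**Proof of Theorem 1(C).** Take $s=2$, so that $tA\cong k$. Let the matroid have rank $r$. Join each element (a white vertex) to the circuits containing it (black vertices). Draw this graph in the plane with only simple crossings, say $\kappa$ of them. Modify it as follows; all unspecified exponents are $0$.

- Attach a black leaf to each element $v$, with exponent $1$ at $v$. The values on the other edges at $v$ are then unit multiples of a single $x_v\in tA$.
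- Replace each crossing by a doubled edge, each end receiving one half of each strand.
- On each lower strand, insert a white vertex of degree two on either side of the crossing. Give it exponent $0$ towards the crossing and exponent $1$ away from it.
- Subdivide every edge whose ends have the same colour by a vertex of the other colour.

The result is a network. Just outside the two inserted white vertices, a lower strand carries unit multiples of $ty$ and $ty'$. Every value on an upper strand is a unit multiple of one of these or of some $x_v$, so it lies in $tA$. Thus $tu=0$, and (6.1) gives
$$ty'=\alpha'\,ty.$$
Each original edge therefore delivers a unit multiple of $x_v$ to its circuit.

It follows that the map sending a solution to $(x_v)_v$ has as its image the solution space, over $k$, of a system
$$\sum_{v\in Z}a_{Z,v}\,x_v=0\quad\text{for every circuit }Z.\tag{6.3}$$
Here $a_{Z,v}\in k^\times$, and every choice of these coefficients occurs. The kernel of the map has length $\kappa$, because at each crossing we may freely add an element of $tA$ to $y$.

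Apply Theorem 5 with $h=r+\kappa$. It remains to show that (6.3) can have an $r$-dimensional solution space exactly when the matroid is representable over $k$.

Given such a system, the coordinate functionals $x_v$ span an $r$-dimensional space, and every circuit is dependent. Every basis of the matroid spans this space, by the relations on its fundamental circuits, and so it is independent. Thus the $x_v$ form a representation.

Conversely, in a representation, the relations supported on circuits span all linear relations. They form a system (6.3) whose solution space has dimension $r$. ∎

## 7 Other comments

*Remark.* The patterns also occur arbitrarily far along the diagonal. On the event $X_{m,m}=0$, the Schur complement of $M_{m,m}$ is a Haar matrix independent of $M_{m,m}$. So $(X_{m+i,m+j})_{i,j\ge1}$ is a fresh copy of the array. By the recurrence proved in [L2, §5], there are almost surely infinitely many such $m$. The pattern in (B) almost surely follows infinitely many of them if $q\not\equiv2\pmod 3$, and it follows none of them otherwise.

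*Remark.* The depth in (B) is optimal by (A). The hypothesis $\ell\ge2$ in Theorem 2 is necessary, by the local rule over fields. We have not determined the least depth at which (C) holds. Our results place it between $3$ and $6$.
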